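# A Short Proof of Acceleration via Polyak's Momentum for a Wide ReLU Network and a Deep Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is a standard part of neural network training, but it is proved to help in only a few settings. Wang, Lin and Abernethy (2021) gave two: a wide one-layer ReLU network and a deep linear network. In both, Polyak's momentum reduces the residual as $8\sqrt\kappa\,(1-\frac1{4\sqrt\kappa})^t$, where $\kappa$ is the condition number of a Gram matrix. We give a short, self-contained proof for the same algorithm and parameters. The proof follows the residual together with the velocity of the *weights*. An explicit norm of this pair contracts at every iteration while the Jacobian stays near its initial value. The argument also replaces the prefactor $8\sqrt\kappa$ by $5/3$, removes a factor $\kappa^2$ from the width of the ReLU network, and lowers $\kappa^5$ to $\kappa^2$ in the width of the linear network.

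## 1. Introduction

Polyak's momentum (Polyak, 1964) is among the most common methods for training neural networks. It minimizes a loss $\ell$ by the iteration

$$
w_{t+1}=w_t-\eta\nabla\ell(w_t)+\beta(w_t-w_{t-1}),\qquad w_{-1}=w_0. \tag{1}
$$

It accelerates gradient descent on strongly convex quadratics, but not on all smooth strongly convex functions (Goujaud et al., 2025). Wang et al. (2021) nevertheless proved acceleration for two non-convex models,

$$
\mathcal N^{\rm ReLU}_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\langle w^{(r)},x\rangle),
\qquad
\mathcal N^{L\text{-linear}}_W(x)=\frac{W^{(L)}\cdots W^{(1)}x}{\sqrt{m^{L-1}d_y}},
$$

where $\sigma(z)=\max\{z,0\}$.

Their proof eliminates the weights and derives a perturbed linear recursion for two consecutive residuals $(\xi_t,\xi_{t-1})$. It diagonalizes the linear part over $\mathbb C$, estimates the conditioning of the eigenvectors, and sums all past perturbations. There are two kinds of perturbation for the ReLU network and three for the linear network. Bounding them requires unrolling the momentum into past gradients.

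Later work has mostly changed the algorithm or the setting. Liu et al. (2022) and Xu et al. (2024) use the same type of recursion for Nesterov's method. Liao and Kyrillidis (2024) analyze Nesterov's method with a Lyapunov function. Bu et al. (2021) and Liu et al. (2024) work in continuous time, and Kassing and Weissmann (2024) obtain local rates. We know of no earlier simplification of the discrete-time theorem for (1).

Our approach keeps the velocity $w_t-w_{t-1}$ in the state, in place of $\xi_{t-1}$. The dynamics then have no additive error terms, and the network enters only through its Jacobian.

Two ingredients are borrowed. Averaged Jacobians, and the hypothesis that the Jacobian moves by a fraction of its least singular value, come from the gradient descent analysis of Oymak and Soltanolkotabi (2019, 2020). Quadratic energies with a position–velocity cross term are classical, and Orvieto (2023, 2026) develops them for Polyak's momentum on convex problems. Our step is to put such an energy on the pair (residual, weight velocity), where it tolerates Jacobian errors of the same order as gradient descent does.

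Our contributions are as follows.

- We prove a deterministic meta theorem of acceleration by a one-step contraction (Theorems 1 and 2).
- We deduce the two main results of Wang et al., their Theorems 9 and 10, with smaller widths and a constant prefactor (Theorems 4 and 5). Their local result for strongly convex functions follows from the same contraction (Theorem 3).

We use no lemma from the papers above. Besides elementary linear algebra and probability, we need only Hoeffding's inequality.

## 2. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. All trainable weights are regarded as one vector, denoted $w$ or $W$. Given samples $(x_i,y_i)_{i=1}^n$, let

$$
F(W)=\big(\mathcal N_W(x_i)-y_i\big)_{i=1}^n,\qquad \ell=\tfrac12\|F\|^2,\qquad \xi_t=F(W_t).
$$

### 2.1. Prior result of Polyak's momentum

Each problem below comes with two numbers $0<\lambda\le\Lambda$. Throughout, we set

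$$
s=\sqrt{\lambda/\Lambda},\qquad \eta=1/\Lambda,\qquad \beta=(1-s/2)^2,\qquad \theta=1-s/4. \tag{2}
$$

Theorems 9 and 10 of Wang et al. assert that, for a wide enough network, with probability at least $1-\delta$,

$$
\|(\xi_t,\xi_{t-1})\|\le \frac8s\,\theta^t\,\|(\xi_0,\xi_{-1})\|\qquad\text{for all }t\ge0. \tag{3}
$$

The statement of their Theorem 9 omits the square root in $\beta$. Its proof and their Table 1 use (2).

### 2.2. (One-layer ReLU network) Settings and assumptions

The inputs satisfy $\|x_i\|\le1$. The initial weights $w_0^{(r)}\sim N(0,I_d)$ and the uniform signs $a_r$ are independent. Only the $w^{(r)}$ are trained, with the convention $\sigma'(z)=\mathbf 1\{z\ge0\}$. The matrix

$$
\bar H_{ij}=\mathbb E_{w\sim N(0,I_d)}\big[x_i^\top x_j\,\mathbf 1\{\langle w,x_i\rangle\ge0,\ \langle w,x_j\rangle\ge0\}\big]
$$

is assumed positive definite, with condition number $\kappa$. We take

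$$
\lambda=\tfrac34\lambda_{\min}(\bar H),\qquad \Lambda=\lambda_{\max}(\bar H)+\tfrac14\lambda_{\min}(\bar H),
$$

so that $s^{-2}=\hat\kappa:=(4\kappa+1)/3$.

### 2.3. (Deep linear network) Settings and assumptions

The depth is $L\ge2$, and the hidden layers have width $m\ge\max\{d,d_y\}$. As in assumption (A1) of Wang et al., the data matrix $X\in\mathbb R^{d\times n}$ has rank $n$ and the label matrix is $Y=W^*X$.

Write $V^{(l)}=W^{(l)}/\sqrt m$ and $V^{(j:i)}=V^{(j)}\cdots V^{(i)}$, an empty product being the identity. Under orthogonal initialization the $V_0^{(l)}$ are independent and uniformly distributed subject to these constraints: $V_0^{(1)}\in\mathbb R^{m\times d}$ has orthonormal columns, $V_0^{(L)}\in\mathbb R^{d_y\times m}$ has orthonormal rows, and the other layers are orthogonal. We take

$$
\lambda=L\sigma_{\min}^2(X)/d_y,\qquad \Lambda=L\sigma_{\max}^2(X)/d_y,
$$

so that $s^{-2}=\kappa:=\sigma^2_{\max}(X)/\sigma^2_{\min}(X)$.

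## 3. Modular Analysis

Consider any $F:\mathbb R^p\to\mathbb R^{n_0}$ and $J:\mathbb R^p\to\mathbb R^{n_0\times p}$ such that, for all $w,w'$,

$$
F(w')-F(w)=\int_0^1J\big(w+\tau(w'-w)\big)\,d\tau\;(w'-w). \tag{4}
$$

Run (1) with $\nabla\ell(w):=J(w)^\top F(w)$, and define

$$
v_t=\frac{w_t-w_{t-1}}{\sqrt\eta},\qquad G_t=\sqrt\eta\,J(w_t),\qquad \bar G_t=\sqrt\eta\int_0^1J\big(w_t+\tau(w_{t+1}-w_t)\big)\,d\tau .
$$

Then $v_0=0$, and (1) and (4) become

$$
v_{t+1}=\beta v_t-G_t^\top\xi_t,\qquad \xi_{t+1}=\xi_t+\bar G_tv_{t+1}. \tag{5}
$$

### 3.1. Realization: One-layer ReLU network

Let the $(i,r)$ block of $J(W)$ be

$$
m^{-1/2}a_r\,\mathbf 1\{\langle w^{(r)},x_i\rangle\ge0\}\,x_i^\top. \tag{6}
$$

Then $J^\top F$ is the subgradient used in training. Identity (4) holds neuron by neuron, because for all real $z,z'$,

$$
\sigma(z')-\sigma(z)=(z'-z)\int_0^1\mathbf 1\{z+\tau(z'-z)\ge0\}\,d\tau .
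$$

### 3.2. Realization: Deep linear network

Here $F(W)=\sqrt{m/d_y}\,V^{(L:1)}X-Y$ is a polynomial in $W$, so its Jacobian $J$ satisfies (4). For $Z\in\mathbb R^{d_y\times n}$, the block of $J(W)^\top Z$ belonging to layer $l$ is

$$
d_y^{-1/2}\,(V^{(L:l+1)})^\top\, ZX^\top\,(V^{(l-1:1)})^\top. \tag{7}
$$

### 3.3. A key theorem of one-step contraction

**Theorem 1.** *Let $0<s\le1$ and $\beta=(1-s/2)^2$. Let $G$ satisfy $s^2I\preceq GG^\top\preceq I$, and put $G^+=G^\top(GG^\top)^{-1}$. Define*

$$
Q(\xi,v)=\|\xi\|^2+\beta\|v\|^2+\big\langle (1-\beta)G^+\xi-G^\top\xi,\;v\big\rangle .
$$

*For any sequence obeying (5), write $q_t=\sqrt{Q(\xi_t,v_t)}$.*

*(a) We have $\frac12(\|\xi\|^2+\beta\|v\|^2)\le Q(\xi,v)\le\frac32(\|\xi\|^2+\beta\|v\|^2)$. In particular, $\sqrt Q$ is a norm and $\|\xi_t\|\le\sqrt2\,q_t$.*

*(b) If $\|G_t-G\|_2\le s/20$, then $\|v_{t+1}\|\le2q_t$.*

*(c) If also $\|\bar G_t-G\|_2\le s/20$, then $q_{t+1}\le(1-s/4)\,q_t$.*

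The proof is in Appendix A.

### 3.4. Meta theorem

**Theorem 2.** *Assume (4), and choose the parameters by (2). Suppose that $\lambda I\preceq J(w_0)J(w_0)^\top\preceq\Lambda I$ and that*

$$
\|J(w)-J(w_0)\|_2\le\frac{\sqrt\lambda}{20}\qquad\text{whenever}\qquad\|w-w_0\|\le R:=\frac{8\|\xi_0\|}{\sqrt\lambda}. \tag{8}
$$

*Then, for all $t\ge0$,*

$$
\|\xi_t\|\le\sqrt2\,\theta^t\|\xi_0\|\qquad\text{and}\qquad\|(\xi_t,\xi_{t-1})\|\le\tfrac53\,\theta^t\,\|(\xi_0,\xi_{-1})\|. \tag{9}
$$

*In particular, (3) holds.*

*Proof.* Apply Theorem 1 with $G=G_0$, noting that $\sqrt{\eta\lambda}=s$. We show by induction that

$$
q_t\le\theta^t\|\xi_0\|\qquad\text{and}\qquad\|w_t-w_0\|\le(1-\theta^t)R .
$$

Both hold at $t=0$, since $v_0=0$. Suppose they hold at $t$. Then (8) gives $\|G_t-G\|_2\le s/20$, so by part (b),

$$
\|w_{t+1}-w_t\|\le2\sqrt\eta\,\theta^t\|\xi_0\|=(1-\theta)\theta^tR .
$$

This proves the second claim at $t+1$. The segment from $w_t$ to $w_{t+1}$ therefore lies in the ball of (8), and averaging gives $\|\bar G_t-G\|_2\le s/20$. Part (c) proves the first claim at $t+1$.

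Part (a) now yields the first bound in (9), which also holds trivially at $t=-1$. The second follows from $\|(\xi_0,\xi_{-1})\|=\sqrt2\|\xi_0\|$ and $\sqrt{1+\theta^{-2}}\le5/3$. ∎

**Remark.** The constants in Theorem 1(a) do not depend on $s$. In the coordinates $(\xi_t,\xi_{t-1})$, by contrast, a perturbation can grow by a factor of order $1/s$ before it decays. Since $Q$ also controls the velocity, the distance travelled by the weights is bounded by a single geometric series.

## 4. Main results

All results use the parameters (2). For each network, it remains only to check the two hypotheses of Theorem 2. Neither hypothesis involves the trajectory.

### 4.1. Acceleration for strongly convex problems

**Theorem 3.** *Let $f$ have an $M$-Lipschitz Hessian with $\lambda I\preceq\nabla^2f\preceq\Lambda I$, and let $w_*$ be its minimizer. If $M\|w_0-w_*\|\le\lambda/15$, then iteration (1) applied to $f$ satisfies (9) with $\xi_t=w_t-w_*$.*

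The case $M=0$ covers quadratics from any starting point. The case $M=\Lambda$ gives Theorem 8 of Wang et al., with radius $1/(15\kappa)$ in place of $1/(683\kappa^{3/2})$, where $\kappa=\Lambda/\lambda$. The proof is in Appendix B.

### 4.2. Acceleration for training $\mathcal N_W^{\rm ReLU}$

**Theorem 4.** *In the setting of Section 2.2, let $\delta\in(0,1)$ and*

$$
m\ge C\lambda^{-4}n^3\big(\|y\|^2+n\log(4n/\delta)\big),
$$

*where $C$ is a sufficiently large absolute constant. With probability at least $1-\delta$, (9) holds for all $t$ with $\theta=1-\frac1{4\sqrt{\hat\kappa}}$.*

Wang et al. implicitly take the labels to be $O(1)$, through their bound on the initial residual (their Lemma 12). For such labels our width is $\Omega(\lambda^{-4}n^4\log(n/\delta))$, while theirs is $\Omega(\lambda^{-4}n^4\kappa^2\log^3(n/\delta))$. Theorem 4 therefore contains their Theorem 9. The proof is in Appendix C.

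### 4.3. Acceleration for training $\mathcal N_W^{L\text{-linear}}$

**Theorem 5.** *In the setting of Section 2.3, let $\delta\in(0,1)$ and*

$$
m\ge C\,\frac{\|X\|_F^2\,\kappa^2}{\sigma_{\max}^2(X)}\Big(d_y\big(1+\|W^*\|_2^2\big)+\log(1/\delta)\Big),
$$

*where $C$ is a sufficiently large absolute constant. With probability at least $1-\delta$, (9) holds for all $t$ with $\theta=1-\frac1{4\sqrt\kappa}$.*

This width does not depend on the depth. Up to the constant, it is no larger than the width Hu et al. (2020) require for gradient descent. The proof is in Appendix D.

Theorem 10 of Wang et al. assumes, for some constant $C'$, that

$$
m\ge C'\frac{\kappa^5}{\sigma_{\max}^2(X)}\Big(d_y\big(1+\|W^*\|_2^2\big)+\log(n/\delta)\Big). \tag{10}
$$

Theorem 5 implies it with $C'=C\|X\|_F^2$. Their constant carries this factor too, because their Lemma 13 absorbs the scale of $X$ into the bound on the initial loss. Some dependence on that scale is necessary: with an absolute $C'$, the statement would be false (Appendix E).

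## 5. Conclusion

With the velocity of the weights kept in the state, acceleration of Polyak's momentum on wide networks follows from the contraction of one norm. What must be checked about the network is the same kind of Jacobian stability that is used for gradient descent. Theorem 2 applies to any other architecture for which its hypotheses can be verified.

## A. Proof of Theorem 1

**(a)** The singular values of $(1-\beta)G^+-G^\top$ are $|(1-\beta)/g-g|$, where $g\in[s,1]$ runs over the singular values of $G$. On $[s,1]$, the function $(1-\beta)/g-g$ decreases from $1-5s/4\le\sqrt\beta$ to $-\beta\ge-\sqrt\beta$. Hence the cross term of $Q$ has absolute value at most

$$
\sqrt\beta\,\|\xi\|\|v\|\le\tfrac12\big(\|\xi\|^2+\beta\|v\|^2\big).
$$

**(b)** Put $\varepsilon=s/20$, so that $\beta+(1+\varepsilon)^2\le(1-s/2)+(1+3\varepsilon)\le2$. By Cauchy–Schwarz and (a),

$$
\|v_{t+1}\|\le\beta\|v_t\|+(1+\varepsilon)\|\xi_t\|\le\sqrt2\,\big(\beta\|v_t\|^2+\|\xi_t\|^2\big)^{1/2}\le2q_t .
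$$

**(c)** Write $(\xi,v)=(\xi_t,v_t)$. First consider the step with both matrices equal to $G$:

$$
v'=\beta v-G^\top\xi,\qquad\xi'=\xi+Gv'.
$$

Since $G^+G$ is an orthogonal projection and $GG^+=I$,

$$
\begin{aligned}
Q(\xi',v')&=\langle\xi',\xi\rangle+\beta\|v'\|^2+(1-\beta)\langle G^+\xi+G^+Gv',\,v'\rangle\\
&\le\|\xi\|^2+\langle G^\top\xi+v',\,v'\rangle+(1-\beta)\langle G^+\xi,v'\rangle\\
&=\|\xi\|^2+\beta\langle v,\,\beta v-G^\top\xi\rangle+(1-\beta)\big(\beta\langle G^+\xi,v\rangle-\|\xi\|^2\big)\\
&=\beta\,Q(\xi,v).
\end{aligned}
$$

By (a) and (b), the actual step is close to this one:

$$
\begin{aligned}
\|v_{t+1}-v'\|&=\|(G-G_t)^\top\xi\|\le\sqrt2\,\varepsilon q_t,\\
\|\xi_{t+1}-\xi'\|&=\|(\bar G_t-G)v_{t+1}+G(v_{t+1}-v')\|\le(2+\sqrt2)\,\varepsilon q_t .
\end{aligned}
$$

As $\frac32\big(2+(2+\sqrt2)^2\big)<25$, part (a) shows that the difference has $\sqrt Q$-norm at most $5\varepsilon q_t$. The triangle inequality gives

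$$
q_{t+1}\le(\sqrt\beta+5\varepsilon)\,q_t=(1-s/4)\,q_t.\qquad∎
$$

## B. Proof of Theorem 3

Let $G=(\eta\nabla^2f(w_*))^{1/2}$, $v_t=G^{-1}(w_t-w_{t-1})$ and $H_t=\int_0^1\nabla^2f(w_*+\tau\xi_t)\,d\tau$. Since $\nabla f(w_t)=H_t\xi_t$, the dynamics (5) hold with $G_t=\eta H_tG^{-1}$ and $\bar G_t=G$.

We have $q_0=\|\xi_0\|$. If $q_t\le\theta^t\|\xi_0\|$, then $M\|\xi_t\|\le\sqrt2\,\lambda/15\le\lambda/10$, and so

$$
\|G_t-G\|_2=\eta\big\|(H_t-\nabla^2f(w_*))G^{-1}\big\|_2\le\frac{\eta M\|\xi_t\|}{2s}\le\frac s{20}.
$$

Theorem 1(c) gives $q_{t+1}\le\theta^{t+1}\|\xi_0\|$. The bounds (9) follow as in Theorem 2. ∎

## C. Proof of Theorem 4

The estimates adapt standard arguments. See Du et al. (2019) for the initialization, and Allen-Zhu et al. (2019) and Oymak and Soltanolkotabi (2020) for counting sign changes.

Put $B=\|y\|^2+n\log(4n/\delta)$, $\gamma=\lambda/(1200n)$ and $C=256\cdot1200^3$. The width condition then reads

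$$
m\gamma^3\ge256B/\lambda .
$$

Since $\lambda,\gamma\le1$, it implies $m\gamma^2\ge\log(4n/\delta)$. Also, every $x_i$ is nonzero because $\bar H\succ0$.

**Initialization.** Let $H_0=J(W_0)J(W_0)^\top$. With probability at least $1-\delta$, the following hold for all $i,j$:

1. $|(H_0-\bar H)_{ij}|\le\gamma$.
2. At most $2\gamma m$ neurons $r$ satisfy $|\langle w_0^{(r)},x_i\rangle|\le\gamma\|x_i\|$.
3. $\mathcal N_{W_0}(x_i)^2\le2\log(4n/\delta)$.

To see this, recall Hoeffding's inequality: an average of $m$ independent variables, each confined to an interval of length at most one, exceeds its mean by more than $\gamma$ with probability at most $e^{-2m\gamma^2}$. The entry $(H_0)_{ij}$ is such an average, with mean $\bar H_{ij}$. So is the fraction of neurons in item 2, with mean at most $2\gamma/\sqrt{2\pi}\le\gamma$. Items 1 and 2 therefore fail with total probability at most $3n^2e^{-2m\gamma^2}\le\delta/2$.

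For item 3, let $g=\langle w_0^{(r)},x_i\rangle$. For every real $c$,

$$
\mathbb E\,e^{ca_r\sigma(g)}=\mathbb E\cosh(c\,\sigma(g))\le\mathbb E\cosh(cg)\le e^{c^2/2}.
$$

By independence, $\mathbb E\,e^{c\mathcal N_{W_0}(x_i)}\le e^{c^2/2}$. Markov's inequality then gives $\Pr(|\mathcal N_{W_0}(x_i)|>u)\le2e^{-u^2/2}$ for $u>0$. Hence item 3 fails with total probability at most $\delta/2$.

**Hypotheses of Theorem 2.** By item 1, $\|H_0-\bar H\|_2\le n\gamma\le\lambda_{\min}(\bar H)/4$. Thus $\lambda I\preceq H_0\preceq\Lambda I$.

By item 3, $\|\xi_0\|^2\le4B$, so $R^2\le256B/\lambda\le m\gamma^3$. Take any $W$ with $\|W-W_0\|\le R$. At most $R^2/\gamma^2\le\gamma m$ neurons have $\|w^{(r)}-w_0^{(r)}\|>\gamma$. Any other neuron whose indicator on $x_i$ has changed satisfies

$$
|\langle w_0^{(r)},x_i\rangle|\le|\langle w^{(r)}-w_0^{(r)},x_i\rangle|\le\gamma\|x_i\|,
$$

and so is counted in item 2. Thus at most $3\gamma m$ indicators change for each sample. By (6),

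$$
\|J(W)-J(W_0)\|_F^2\le3n\gamma=\lambda/400 .
$$

This proves (8), and Theorem 2 applies. ∎

## D. Proof of Theorem 5

The initial spectrum and the expansion of perturbed products follow the approach of Du and Hu (2019) and Hu et al. (2020). Put $B=d_y(1+\|W^*\|_2^2)+\log(1/\delta)$ and $C=10^6$.

**Initialization.** Let $\omega$ be a uniform unit vector in $\mathbb R^m$, and let $P$ select the first $d_y$ coordinates. A standard Gaussian vector can be written $g=\|g\|\,\omega$, where $\|g\|^2$ is independent of $\omega$ and has mean $m$. By Jensen's inequality,

$$
\mathbb E\,e^{m\|P\omega\|^2/4}\le\mathbb E\,e^{\|Pg\|^2/4}=2^{d_y/2}.
$$

The matrix $V_0^{(L-1:1)}$ preserves norms and is independent of $V_0^{(L)}$. Hence each $V_0^{(L:1)}x_i/\|x_i\|$ is distributed as $P\omega$. It follows that

$$
T:=m\|V_0^{(L:1)}X\|_F^2/\|X\|_F^2
$$

is a convex combination of variables distributed as $m\|P\omega\|^2$. By convexity, $\mathbb E\,e^{T/4}\le2^{d_y/2}$. By Markov's inequality, $T\le2d_y+4\log(1/\delta)$ with probability at least $1-\delta$. On this event,

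$$
d_y\|\xi_0\|^2\le2\|X\|_F^2\big(T+d_y\|W^*\|_2^2\big)\le8\|X\|_F^2B .
$$

Put $\rho=R\sqrt{L/m}$. The width condition gives

$$
\rho^2=\frac{64\,\kappa\,d_y\|\xi_0\|^2}{m\,\sigma_{\max}^2(X)}\le\frac{512}{C\kappa}\le\frac1{1600\,\kappa}. \tag{11}
$$

**Hypotheses of Theorem 2.** At $W_0$, the factor to the left of $ZX^\top$ in (7) has orthonormal columns, and the factor to its right has orthonormal rows. Therefore

$$
\|J(W_0)^\top Z\|^2=\frac L{d_y}\|ZX^\top\|_F^2 .
$$

Since $X$ has full column rank, this gives $\lambda I\preceq J(W_0)J(W_0)^\top\preceq\Lambda I$.

Take any $W$ with $\|W-W_0\|\le R$, and write $V^{(k)}=V_0^{(k)}+\Delta_k$. By Cauchy–Schwarz, $\sum_k\|\Delta_k\|_2\le\rho\le1$. Expand (7) in the $\Delta_k$ and use $\|V_0^{(k)}\|_2=1$. The block of layer $l$ changes in Frobenius norm by at most

$$
\Big(\prod_{k\ne l}(1+\|\Delta_k\|_2)-1\Big)\frac{\|ZX^\top\|_F}{\sqrt{d_y}}\le(e^\rho-1)\frac{\sigma_{\max}(X)}{\sqrt{d_y}}\|Z\|_F .
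$$

Sum the squares over the $L$ layers, and use $e^\rho-1\le2\rho$ and (11):

$$
\|J(W)-J(W_0)\|_2\le2\rho\sqrt\Lambda\le\sqrt\lambda/20 .
$$

This proves (8), and Theorem 2 applies. ∎

## E. Two remarks on constants in Wang et al. (2021)

Neither remark is used in the proofs above.

**The constant in (10) must depend on the scale of $X$.** Take $L=2$, $d=d_y=m=n=1$, $W^*=-1$, $\delta=1/4$ and $X=x>0$. If $C'$ were absolute, (10) would hold for large $x$. With probability $1/2$, the two initial weights are the same sign $\pm1$. By symmetry they then remain equal, so $\xi_t=((W_t^{(1)})^2+1)x\ge x$ for all $t$. Thus (3) fails with probability at least $1/2>\delta$.

**General parameters on quadratics.** Theorems 5 and 7 of Wang et al. concern

$$
A=\begin{bmatrix}(1+\beta)I-\eta H&-\beta I\\ I&0\end{bmatrix},\qquad H\succeq0 .
$$

Their hypothesis makes $h(z)=4\beta-(1+\beta-z)^2$ positive at the two extreme eigenvalues of $\eta H$. Let $h_*$ be the smaller of these two values. A quadratic form gives

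$$
\|A^k\|_2\le\frac{2(1+\beta)}{\sqrt{h_*}}\,\beta^{k/2}.
$$

Indeed, along an eigenvector of $\eta H$ with eigenvalue $z$, the matrix $A$ acts by $(x,y)\mapsto(ax-\beta y,\,x)$, where $a=1+\beta-z$. This map multiplies $x^2-axy+\beta y^2$ by exactly $\beta$. The eigenvalues $\mu_1\ge\mu_2$ of this form have sum $1+\beta$ and product $h(z)/4$, which is at least $h_*/4$ by concavity. So $\sqrt{\mu_1/\mu_2}=\mu_1/\sqrt{\mu_1\mu_2}\le2(1+\beta)/\sqrt{h_*}$, and the bound follows.

Their statements have $\sqrt2$ in place of the leading $2$, which is slightly too small. For $\beta=1$ and $\eta H=2+\sqrt2$, we have $A^2(1,1)^\top=(1+\sqrt2)(1,-1)^\top$, whereas their bound allows growth only by a factor of $2$.
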